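# Optimal Quantization as Reverse Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering-based dataset distillation quantizes the noised data distribution $\mu_T$ and decodes the centroids with a diffusion model. We determine the law of these centroids in high dimension. Suppose the data in $\mathbb R^d$ occupy about $N$ patches at the scale of the noise, and let $d\to\infty$ and $K/N\to\infty$ at any relative speed. An optimal $K$-point quantizer of $\mu_T$ then runs the diffusion backwards for time $D=T(N/K)^{2/d}$. Once any Gaussian noise of variance above $D$ is added, the centroids match the earlier marginal $\mu_{T-D}$ in total variation on all of $\mathbb R^d$, except in one radial statistic. We compute the law of this statistic, which has a phase transition at $D=T/3$. The optimal weights become uniform, and the quantization error becomes Gaussian in every direction and independent of the centroid. As a consequence, decoding from time $T$ can require superexponentially many centroids even for one-dimensional data. Re-noising the centroids and decoding from a corrected time requires only $K\gg N$, for any decoder.

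## 1 Introduction

Dataset distillation replaces a training set by a small synthetic one. A scalable family of methods encodes the data, clusters the latents, and passes the centroids through a diffusion model (Su et al., 2024). Tan & Slade (2026) model the clustering step as optimal quantization of a diffusion marginal $\mu_T$. They prove that the decoded quantizer is consistent at rate $O(K^{-1/d})$ when the latent dimension $d$ is fixed. They also ask whether the manifold hypothesis gives better bounds.

In applications $d$ is in the thousands and $K$ is at most a few hundred per class. For $d=4096$ and $K=200$, we have $K^{-1/d}>0.998$. The fixed-dimension theory therefore leaves a basic question open: which distribution do the centroids represent when $d$ is large?

### 1.1 High-resolution and rate–distortion theory

For fixed $d$ and $K\to\infty$, the optimal centroids of a density $p$ have limiting density proportional to $p^{d/(d+2)}$ (Zador, 1982; Graf & Luschgy, 2000). This requires $K^{1/d}$ to be large.

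Rate–distortion theory replaces the constraint on $K$ by a constraint on mutual information. For this relaxation, the optimal reproduction law of $\mu_T$ at distortion $D\le T$ per coordinate is $\mu_{T-D}$. This is the equality case of the Shannon lower bound, and Yang et al. (2023) relate it to deconvolution, following Rigollet & Weed (2018). It suggests an answer to our question but does not imply one. An optimal quantizer misses the relaxed optimum by an unbounded number of nats, while changing its law in the few directions that carry the data costs a bounded number. In fact the suggested answer is wrong in one statistic.

Classical results on high-dimensional codes control averages over coordinates. Examples are the empirical distributions of good source codes (Weissman & Ordentlich, 2005) and the divergence per dimension of lattice quantization noise (Zamir & Feder, 1996). Such averages do not detect a low-dimensional signal.

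### 1.2 Random quantizers

More is known when the codebook is random. Kipnis & Reeves (2021) give a Gaussian approximation for the error of random spherical codes. The soft covering lemma (Wyner, 1975; Han & Verdú, 1993) shows that a noised random codebook approximates its parent law. Pronzato & Zhigljavsky (2026) optimize over random quantizers of spherically symmetric laws, and certify numerically that a single sphere is best over a range of sizes. Hoehner & Kur (2025) prove that random caps are asymptotically optimal among antipodal partial coverings with $e^{o(\sqrt d)}$ caps. These results do not describe the minimizers of the distortion.

Our contributions are the following.

1. Theorem 1 identifies the law of every near-optimal quantizer of $\mu_T$ in high dimension, together with its weights and errors. It covers subexponential, exponential and superexponential $K$.
2. Corollary 1 gives the exact limiting output of the pipeline of Tan & Slade. Low intrinsic dimension does not remove its bias.
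3. Corollary 2 gives a modified pipeline whose budget depends only on the intrinsic size of the data. It allows inexact scores and arbitrary samplers.

Section 2 fixes notation and Section 3 states the results. The proofs are in the appendices.

## 2 Background

Write $\gamma_t=\mathcal N(0,tI_d)$, and let $\mathrm{TV}\in[0,1]$ be the total variation distance. The bounded Lipschitz distance $d_{\rm BL}$ is defined by 1-Lipschitz test functions with values in $[-1,1]$.

### 2.1 Score-based diffusion

Let $X_0\sim\mu$ evolve by Brownian motion, so that $X_t\sim\mu_t=\mu*\gamma_t$. The Ornstein–Uhlenbeck process reduces to this case by a time change and a dilation, and quantization commutes with dilations. The exact reverse SDE, started at $x$ at time $T$, has terminal law $Q_T(x,\cdot)=\mathrm{Law}(X_0\mid X_T=x)$.

**Definition 1.** For $A,N\ge1$, the measure $\mu$ is *$(A,N)$-regular at time $T$* if for all $z\in\operatorname{supp}\mu$ and $u\ge1$,
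$$\mu\big(B(z,A\sqrt T)\big)\ge \frac1N,\qquad \mu\big(B(z,u\sqrt T)\big)\le \frac{Au^A}{N}.$$

Every measure whose support has diameter at most $A\sqrt T$ is $(A,1)$-regular. This covers the compact support assumption of Tan & Slade.

The manifold hypothesis is also covered. Suppose that $\mu(B(z,u))\ge au^n$ for $u\le 1$ and $\mu(B(z,u))\le bu^n$ for all $u$. Then $\mu$ is regular at every $T\le1$, with $N=T^{-n/2}/a$ and $A=\max(1,n,b/a)$.

### 2.2 Optimal quantization

For a codebook $c_1,\dots,c_K$, let $I$ be the index of the point nearest to $X_T$, with ties broken by the smallest index. The distortion, weights and quantized measure are
$$\mathcal G=\mathbb E|X_T-c_I|^2,\qquad w_i=\mathbb P(I=i),\qquad \nu=\sum_i w_i\delta_{c_i}.$$
For $K>N$, set
$$D=T\,(N/K)^{2/d}.$$
A sequence of codebooks is *near-optimal* if $\mathcal G\le\min\mathcal G+o(D)$. In particular, optimal quantizers are near-optimal.

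## 3 Optimal Quantization as Reverse Diffusion

Let $\eta$ be the law of $\big(\sqrt{d(T-D)}+s\big)\omega$, where $\omega$ is uniform on the unit sphere and $s\sim\mathcal N\big(0,(T-3D)_+/2\big)$ is independent of $\omega$. This shell has the same typical radius as $\gamma_{T-D}$ but is thinner, since the radial variance of $\gamma_{T-D}$ is asymptotically $(T-D)/2$.

**Theorem 1.** *Fix $A\ge1$, $\varepsilon>0$ and $k\in\mathbb N$. Consider any sequence of problems in which $\mu$ is $(A,N)$-regular at time $T$, $d\to\infty$ and $K/N\to\infty$. Take near-optimal codebooks, and any $k\times d$ matrices $P$ with orthonormal rows.*

*(a) (Law of the centroids.) For any variances $\sigma\ge(1+\varepsilon)D$,*
$$\mathrm{TV}(\nu*\gamma_\sigma,\ \mu*\eta*\gamma_\sigma)\to0. \tag{1}$$
*If moreover $t:=T-D+\sigma=O(T)$, then*
$$\mathrm{TV}(\nu*\gamma_\sigma,\ \mu_t)=\mathrm{TV}\Big(\mathcal N(0,1),\ \mathcal N\Big(0,\,1-\frac{(T-D)\min(T-D,\,2D)}{t^2}\Big)\Big)+o(1). \tag{2}$$

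*(b) (Projections.) $\mathrm{TV}\big(P_\sharp(\nu*\gamma_{\varepsilon D}),\ P_\sharp(\mu_{T-D}*\gamma_{\varepsilon D})\big)\to0$.*

*(c) (Weights and errors.) $\sum_i|w_i-1/K|\to0$, and*
$$\sum_i w_i\,d_{\rm BL}\Big(\mathrm{Law}\big(P(X_T-c_i)/\sqrt D\ \big|\ I=i\big),\ \mathcal N(0,I_k)\Big)\to0.$$

*(d) (Radial transition.) There are points $z_i\in\operatorname{supp}\mu$, all equal if $N=1$, such that the empirical law of $\big(|c_i-z_i|-\sqrt{d(T-D)}\big)/\sqrt T$ is at $d_{\rm BL}$-distance $o(1)$ from $\mathcal N\big(0,(1-3D/T)_+/2\big)$.*

The budget thus selects a time on the diffusion path. If $\log(K/N)\gg d$, the centroids follow $\mu_T$. If $\log(K/N)\ll d$, their projections follow the clean data $\mu$, although the quantizer is never told $T$. For compactly supported data, the centroids concentrate on one sphere up to $K=3^{d/2}$, and spread over a shell of positive width at larger exponential rates.

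The threshold $N$ is of the right order. If $\mu$ is uniform on a unit $n$-cube and $K=o(T^{-n/2})$, a volume bound shows that the error along the cube is of larger order than $\sqrt T$. The noise threshold in (a) is also sharp, and subsampling the latents does not achieve it.

**Proposition 1.** *In the setting of Theorem 1, let $N=1$.*

*(i) If $\sigma\le(1-\varepsilon)D$ with $\varepsilon\in(0,1)$, the distance in (1) tends to $1$.*

*(ii) If $\log K=o(d)$, $\sigma/T$ is fixed, and $\hat\nu$ is the empirical measure of $K$ independent samples from $\mu_T$, then $\mathrm{TV}(\hat\nu*\gamma_\sigma,\mu_{T+\sigma})\to1$ in probability.*

We can now say what decoding from time $T$ produces.

**Corollary 1.** *Fix $R,T>0$. Let $\operatorname{supp}\mu\subset B(0,R)$, let $d,K\to\infty$, and let $\nu$ be optimal. With $D=TK^{-2/d}$,*
$$\mathrm{TV}(\nu Q_T,\ \mu_{T-D}Q_T)\to0.$$
*If $\mu$ is uniform on the segment $[-R,R]e_1$, then $\mathrm{TV}(\nu Q_T,\mu)\to0$ if and only if $(\log K)/d\to\infty$.*

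The bias arises because the decoder removes noise that clustering has already removed.

### 3.1 Proposed method: decoding from the corrected time

Theorem 1 suggests the following procedure.

1. **Clustering.** Quantize $\mu_T$ with $K$ points and discard the weights.
2. **Re-noising.** Add independent noise of variance $\sigma=(1+\varepsilon)D$ to each centroid.
3. **Decoding.** Start the decoder at time $t=T-D+\sigma$, obtaining $x_1,\dots,x_K$.

Adding noise before denoising is a familiar device (Meng et al., 2022). The theorem supplies its variance and the starting time.

**Corollary 2.** *In the setting of Theorem 1, suppose that $\log(K/N)/d$ tends to $0$ or to $\infty$. Then, uniformly over Markov kernels $\mathcal D$ used as the decoder and over measurable $|f|\le1$,*
$$\mathbb E\Big|\frac1K\sum_if(x_i)-\int f\,\mathrm d(\mu_t\mathcal D)\Big|\to0.$$

*Proof.* Here $D/T$ tends to $1$ or $0$, so (2) tends to zero. By (c), the weights may be replaced by $1/K$. Data processing then bounds the bias by $o(1)$, and independence bounds the variance by $1/K$. ∎

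So a learned or discretized decoder performs as well from the $K$ re-noised centroids as from the true marginal.

## 4 Conclusion

In high dimension, optimal quantization of a diffusion marginal is itself a reverse diffusion step. Its duration is determined by the budget and the intrinsic size of the data, and a distillation pipeline should account for it.

Our results are asymptotic and come without a convergence rate. They concern near-optimal quantizers of the population law $\mu_T$. They do not cover Lloyd's algorithm on a small sample, which can behave very differently in high dimension (Lederman et al., 2026). Rates, and the regime with few samples per centroid, remain open.

## A Notation and localization

We write the negative distortion as the expected maximum of $K$ scores. Appendix B bounds the best value from below. Appendices C and D give a matching upper bound that remains valid when the scores are perturbed. Differentiating in the perturbation identifies the cells in Appendix E. Zamir & Feder (1996) used linear perturbations in a similar spirit to prove that optimal lattice noise is white.

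Rescale so that $T=1$. Write $X=X_T=X_0+W$, let $p$ be its density, and let $m(x)=\mathbb E[X_0\mid X=x]$. The centred Gaussian density of variance $t$ is $\varphi_t$ in several dimensions and $g_t$ in one. Euler's constant is $\gamma_E$. Put
$$\tau=1-D,\qquad L=d\tau,\qquad v=\max(D,\tau/2)\in[\tfrac13,1],\qquad r=L^{1/8}.$$
Then $L\le d$ and $L\asymp\min(d,\log(K/N))\to\infty$. Passing to subsequences, we assume that $D$ converges, and that either $D\le1/3$ throughout or $D>1/3$ throughout. Constants $C$ depend only on $A$ and other fixed parameters.

Define
$$J(z,x)=\log\frac{\varphi_1(x-z)}{Np(x)},\qquad F(c,z,x)=\frac{|x-z|^2}2-\frac{|x-c|^2}{2D},$$
$$y(x)=\sqrt{\frac\tau d}\Big(\frac{|x-z|^2-d}{2}+J(z,x)\Big),\qquad \theta(x)=\frac{y(x)^2}{2v}.$$
The function $y$ does not depend on $z$. The posterior of $X_0$ given $X=x$ is $Ne^{J(z,x)}\mu(\mathrm dz)$. The function $J(z,\cdot)$ is concave with gradient $z-m(x)$. Since $D^{d/2}=N/K$,
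$$e^{F+J}=\frac{\varphi_D(x-c)}{Kp(x)}. \tag{3}$$
The *score* and its maximum are
$$U(c,x)=F+J+\theta(x)+\tfrac12\log(2\pi vL),\qquad M=\max_iU(c_i,X)=U(c_I,X).$$
We have $\mathbb EM=\text{const}-\mathcal G/(2D)$. A codebook is therefore near-optimal exactly when it maximizes $\mathbb EM$ up to $o(1)$.

Let $\mathcal Z\subset\operatorname{supp}\mu$ be a maximal set with pairwise distances greater than $2A$. Regularity gives $|\mathcal Z|\le N$, and $|\mathcal Z\cap B(z,u)|\le A(u+A)^A$ for $z\in\operatorname{supp}\mu$. Let $Y\in\mathcal Z$ be nearest to $X_0$, so that $|Y-X_0|\le2A$. For $z\in\mathcal Z$, set
$$H_u(z)=\big\{w:\ |\langle w,z'-z\rangle|\ge|z'-z|^2/8\ \text{ for some } z'\in\mathcal Z\text{ with }|z'-z|\ge u\big\}.$$
A union bound gives
$$\gamma_t(H_u(z))\le Ce^{-u^2/C}\qquad(t\le1). \tag{4}$$

Let $(X_0',W',X',Y')$ be a second copy, coupled in any way, and let $u\ge16A$. Suppose that $|Y-Y'|\ge u$, $W\notin H_u(Y)$ and $W'\notin H_u(Y')$. Then
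$$\langle X-X',Y-Y'\rangle\ge\tfrac34|Y-Y'|^2-4A|Y-Y'|\ge\tfrac12|Y-Y'|^2. \tag{5}$$

**Lemma 1.** *Each of $|X_0-m(X)|$, $|J(X_0,X)|$ and $|y(X)|$ exceeds $u$ with probability at most $Ce^{-u/C}$.*

*Proof.* Take $X'=X$, with $X_0'$ an independent posterior sample. Then (5) is impossible, so (4) gives $\mathbb P(|X_0-X_0'|>u)\le Ce^{-u^2/C}$. Jensen's inequality gives the first claim.

For the lower tail of $J$, the posterior formula gives, for $u\ge1$,
$$\mathbb E\big[e^{-J(X_0,X)};\,|X_0-X_0'|\le u\big]=N\,\mathbb E\mu(B(X_0',u))\le Au^A,$$
and Markov's inequality applies. For the upper tail, write
$$e^{-J(X_0,X)}=N\int e^{\langle z-X_0,W\rangle-|z-X_0|^2/2}\mu(\mathrm dz).$$
Restricting to $B(X_0,A)$ and applying Jensen's inequality gives $J\le A^2/2-\langle h(X_0),W\rangle$ with $|h|\le A$. The claim for $y$ now follows from the chi-square tail bound. ∎

The next lemma shows that a typical cell sees only one neighbourhood of the data.

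**Lemma 2.** *If $\mathbb EM\ge-C$, there are $z_i\in\mathcal Z$ with $\mathbb P(|X_0-z_I|>r)=O(L^{-1/5})$.*

*Proof.* By (3), the relative entropy of the law of $(I,X)$ with respect to $K^{-1}\varphi_D(x-c_i)$ is $-\mathbb E(F+J)=O(\log L)$.

Take two copies of $(X_0,X)$ that are conditionally independent given $I$. Define a reference law $\mathbb Q$ as follows. Keep the law of $I$, draw $X$ and $X'$ independently from $\mathcal N(c_I,DI_d)$, and draw $X_0,X_0'$ from their posteriors. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)=O(\log L)$.

Let $u=r/2$ and $B=\{X-c_I\in H_u(Y')\}\cup\{X'-c_I\in H_u(Y)\}$. Under $\mathbb Q$, the vector $X-c_I$ is independent of $Y'$, and symmetrically. Hence $\mathbb Q(B)\le Ce^{-r^2/C}$ by (4), and
$$\mathbb P(B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(B))}=O(L^{-1/5}).$$
When $|Y-Y'|\ge u$, inequality (5) implies $B$. Thus $\mathbb P(|Y-Y'|\ge u)=O(L^{-1/5})$. Choose $z_i\in\mathcal Z$ to minimize $\mathbb P(|Y-z_i|\ge u\mid I=i)$. ∎

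## B A random codebook

This step adapts the classical spherical random code; see Kostina & Verdú (2012).

**Lemma 3.** *There are $K$-point codebooks with $\mathbb EM\ge\gamma_E-o(1)$.*

*Proof.* Let $\ell=\log^2L$.

**Step 1.** (*One codeword.*) Call $(z,x)$ typical if $|J(z,x)|\le\ell$ and $\varrho:=|x-z|-\sqrt d$ satisfies $|\varrho|\le\ell$. In that case $y(x)=\sqrt\tau\varrho+O(\ell^2/\sqrt d)$.

Fix a typical pair, and let $c=z+(\sqrt L+s)\omega$ with $c-z\sim\eta$. Note that $s\sim\mathcal N(0,v-D)$. Let $\chi$ be the cosine of the angle between $\omega$ and $x-z$. On $\{\chi>0\}$, define $\xi$ by $1-\chi^2=De^{-2\xi/d}$. Then
$$F=\frac{|x-z|^2}{2}\big(1-e^{-2\xi/d}\big)-\frac{(\sqrt L+s-|x-z|\chi)^2}{2D}.$$
For $|\xi|\le\ell^3$ we have $\chi^2=\tau(1+O(D\ell^3/L))$. If in addition $e_0:=(s-\sqrt\tau\varrho)/\sqrt D$ satisfies $|e_0|\le3\ell$, then uniformly
$$F=\xi-e_0^2/2+o(1).$$

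The density of $\chi$ is $(1+o(1))\sqrt{d/2\pi}\,(1-\chi^2)^{(d-3)/2}$, and $\mathrm d\chi/\mathrm d\xi=(1-\chi^2)/(d\chi)$. So on $[-\ell^3,\ell^3]$ the density of $\xi$ is $(1+o(1))D^{d/2}e^{-\xi}/\sqrt{2\pi LD}$. For $t'=O(\ell^2)$, this gives
$$\mathbb P(F>t')\ge(1-o(1))\,\frac NK\,\frac{e^{-t'}}{\sqrt L}\ \mathbb E\big[g_D(s-\sqrt\tau\varrho);\,|e_0|\le3\ell\big].$$
Without the restriction on $e_0$, the expectation equals $g_v(\sqrt\tau\varrho)\ge e^{-3\ell^2/2}/C$. The restriction removes at most $Ce^{-9\ell^2/4}$, because $g_D(u)=\sqrt2e^{-u^2/4D}g_{2D}(u)$. Therefore, uniformly in $|t|\le\ell$,
$$K\,\mathbb P(U(c,x)>t)\ge(1-o(1))\,e^{-t}Ne^{J(z,x)}.$$

By Lemma 1, outside a set of $x$ of probability at most $CLe^{-\ell/C}$, the typical $z$ have posterior mass at least $1-1/L$. For such $x$, integrating over $z\sim\mu$ shows that $c\sim\mu*\eta$ satisfies
$$K\,\mathbb P(U(c,x)>t)\ge(1-o(1))e^{-t},\qquad |t|\le\ell. \tag{6}$$

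**Step 2.** (*A reserve for rare events.*) Let $n=\max(1,\lfloor D^{-1/2}/2\rfloor)$ and $\Gamma=\{\tan(\pi j/n):j\in\mathbb Z,\ |j|<n/2\}$. This set contains $0$, has at most $n$ points, and satisfies
$$\operatorname{dist}(u,\Gamma)\le\pi(1+u^2)/n\le C\sqrt D(1+u^2).$$
The reserve $\mathcal Z+\Gamma^d$ has at most $\max(N,2^{-d}K)=o(K)$ points.

Any codebook containing the reserve has $\|M_-\|_2\le CL$. For $D\ge1/2$, this follows by using the codeword $Y$. For $D<1/2$, we have $d\le2L$, and the nearest point of $Y+\Gamma^d$ has $F\ge-C\sum_j(1+(X-Y)_j^2)^2$.

**Step 3.** (*The codebook.*) Complete the reserve to $K$ points with independent samples from $\mu*\eta$. For $x$ satisfying (6) and $|t|\le\ell$,
$$\mathbb P(M\le t\mid X=x)\le\exp\big(-(1-o(1))e^{-t}\big).$$
In particular $\mathbb P(M\le-\ell)$ decays faster than any power of $L$. By Step 2 and Cauchy–Schwarz, this event contributes $o(1)$ to $\mathbb EM$. The Gumbel distribution function $\exp(-e^{-t})$ has mean $\gamma_E$. So the claimed bound holds on average over codebooks, and hence for some codebook. ∎

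## C A comparison lemma for maxima

The use of invariance under Gaussian increments is borrowed from Ruzmaikina & Aizenman (2005). Step 2 below is an analogue of the positivity principle of Talagrand (2003). We use the inequality of Slepian (1962) in the following form: a Gaussian vector with nonnegative correlations satisfies $\mathbb P(\xi_i\le t_i\ \forall i)\ge\prod_i\mathbb P(\xi_i\le t_i)$.

**Lemma 4.** *Consider a sequence of finite random families $(V_i,n_i)_i$, where $V_i\in[-\infty,\infty)$ and the $n_i$ are unit vectors. Assume:*

*(i) $\limsup\sum_i\mathbb P(V_i>t)\le\beta e^{-t}$ for every real $t$.*

*(ii) For each $S>0$ there are a family $(V_i',n_i')_i$, exchangeable with the first, and a standard Gaussian vector $G$, independent of the first, with the following property. Put $\widetilde V_i=V_i+\sqrt S\langle n_i,G\rangle-S/2$. Then for every $h$,*
$$\max_{i:V_i\ge-h}\big(|V_i'-\widetilde V_i|+|n_i'-n_i|\big)\to0\quad\text{in probability}.$$

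*Then $\liminf\mathbb P(\max_iV_i\le t)\ge\exp(-\beta e^{-t})$ for every $t$.*

*Proof.* Write $o_S(1)$ for a quantity whose limit superior along the sequence tends to $0$ as $S\to\infty$. Let $\mathcal A=\{i:|V_i|\le S\}$. For fixed $S$, its size is tight by (i).

**Step 1.** (*Leading indices come from $\mathcal A$.*) Fix $h>0$ and take $S\ge4h$. By exchangeability,
$$\mathbb P(\exists i\notin\mathcal A:V_i'\ge-h)=\mathbb P(\exists i:V_i\ge-h,\ |V_i'|>S).$$
Up to probability $o(1)$, the last event requires either some $V_i>S/4$, or some $V_i\ge-h$ with $\sqrt S|\langle n_i,G\rangle|\ge S/4-1$. By (i), both have probability $o_S(1)$.

**Step 2.** (*Leading directions are not obtuse.*) Fix $\epsilon>0$. By (i), $\limsup\mathbb E\sum_{\mathcal A}e^{V_i}\le\beta(2S+1)$. Hence $\sum_{\mathcal A}e^{V_i}\le S^2$ except with probability $o_S(1)$.

Given the first family, $\mathbb Ee^{\widetilde V_i+\widetilde V_j}=e^{V_i+V_j+S\langle n_i,n_j\rangle}$. Consider the event that some $i,j\in\mathcal A$ have $\langle n_i,n_j\rangle\le-\epsilon/2$ and $\widetilde V_i,\widetilde V_j\ge-h-1$. By Markov's inequality, its probability is at most
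$$e^{2h+2}S^4e^{-\epsilon S/2}+o_S(1).$$
By Step 1 and (ii), it follows that
$$\mathbb P\big(\exists i,j:\ V_i',V_j'\ge-h,\ \langle n_i',n_j'\rangle\le-\epsilon\big)=o_S(1).$$
The left side equals the same probability for the first family, which does not depend on $S$. It therefore tends to zero, for every $h$ and $\epsilon$.

**Step 3.** (*Comparison.*) Fix $S$ and $\epsilon$. Let $\xi,\xi'$ be independent $\mathcal N(-S/2,S)$ variables, and let $p_i=\mathbb P(V_i+\xi>t-\epsilon\mid V_i)$.

By Step 2 with $h=S$, all inner products within $\mathcal A$ are at least $-o_{\mathbb P}(1)$. In bounded dimension, Gaussian orthant probabilities are uniformly continuous in the correlation matrix and the thresholds. Slepian's inequality thus gives
$$\mathbb P\big(\widetilde V_i\le t-\epsilon\ \ \forall i\in\mathcal A\ \big|\ V,n\big)\ge\prod_{\mathcal A}(1-p_i)-o_{\mathbb P}(1)\ge e^{-\sum_{\mathcal A}p_i}-\sum_{\mathcal A}p_i^2-o_{\mathbb P}(1).$$
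By (i) and the reverse Fatou lemma,
$$\limsup\mathbb E\sum_{\mathcal A}p_i\le\beta e^{\epsilon-t}\,\mathbb Ee^\xi=\beta e^{\epsilon-t},$$
$$\limsup\mathbb E\sum_{\mathcal A}p_i^2\le\beta e^{\epsilon-t}\,\mathbb Ee^{\min(\xi,\xi')}\le\beta e^{\epsilon-t-S/4}.$$
Jensen's inequality, Step 1 and (ii) now give $\mathbb P(\max V_i'\le t)\ge\exp(-\beta e^{\epsilon-t})-o_S(1)$. Let $S\to\infty$ and then $\epsilon\to0$. ∎

## D The perturbed upper bound

Fix codebooks with $\mathbb EM\ge-C$, and take $z_i$ from Lemma 2. Put
$$a_i=c_i-z_i,\qquad s_i=|a_i|-\sqrt L,\qquad Z_i=(X-c_i)/\sqrt D.$$
Let $\hat a_i$ be a unit vector along $a_i$. For cell $i$ we use the coordinates
$$Z=\zeta\hat a_i+(\sqrt d+\varrho)\,\omega,\qquad \omega\perp\hat a_i,\quad|\omega|=1. \tag{7}$$

For $|s_i|\le6r$, define a law $\pi_i$ for $Z$ and a number $q_i\in[0,1]$ as follows. The direction $\omega$ is uniform and independent of $(\zeta,\varrho)$. The pair $(\zeta,\varrho)$ lies on the line
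$$s_i+\sqrt D\,\zeta=\sqrt\tau\,\varrho, \tag{8}$$
with the following distribution.

- If $D\le1/3$, then $\zeta\sim\mathcal N(0,1)$ and $q_i=1$.
- If $D>1/3$, then $\varrho\sim\mathcal N\big(\frac{s_i\sqrt\tau}{2D},\frac12\big)$ and $q_i=\exp\big(-\frac{s_i^2}{2D}(1-\frac{\tau}{2D})\big)$.

In both cases, $q_i$ times the law of $\sqrt\tau\varrho$ has density $g_D(\cdot-s_i)\,g_{\tau/2}/g_v$. Equivalently, $q_i$ times the law of $(\zeta,\varrho)$ has density
$$g_1(\zeta)\,g_{1/2}(\varrho)/g_v(\sqrt\tau\varrho) \tag{9}$$
with respect to length on the line (8). For $|s_i|>6r$, set $q_i=0$ and $\pi_i=\gamma_1$.

**Proposition 2.** *Let $b_i:\mathbb R^d\to[-1,1]$ be 1-Lipschitz, and suppose that $\limsup K^{-1}\sum_iq_i\int e^{b_i}\mathrm d\pi_i\le\beta$ for some $\beta>0$. Then $\mathbb EM_+=O(1)$ and*
$$\limsup\mathbb E\big[M+b_I(Z_I)\big]\le\gamma_E+\log\beta.$$

*Proof.* **Step 1.** (*Truncation.*) Fix $\Theta>0$. Let $E$ be the event that $|J(X_0,X)|\le r$, that $|m(X)-X_0|\le r$, and that $|\langle W,z-X_0\rangle|\le r^2$ for all $z\in\mathcal Z\cap B(X_0,r)$. By Lemma 1 and a union bound, $\mathbb P(E^c)\le Ce^{-r/C}$. Define
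$$V_i=U(c_i,X)-(\theta(X)-\Theta)_++b_i(Z_i)$$
on $E\cap\{|X_0-z_i|\le r\}$, and $V_i=-\infty$ otherwise.

We have $J(z_i,X)-J(X_0,X)=\langle W,z_i-X_0\rangle-|z_i-X_0|^2/2$. So if $V_i$ is finite, then $X$ belongs to
$$\Omega_i=\{x:\ |J(z_i,x)|\le2r^2,\ |m(x)-z_i|\le2r\}.$$
By concavity, $J(z_i,\cdot)$ is $2r$-Lipschitz on $\Omega_i$. Extend it to a $2r$-Lipschitz function $\bar J$ on $\mathbb R^d$ with $|\bar J|\le2r^2$.

**Step 2.** (*First moment.*) We claim that, uniformly in $i$ and $|t|\le\log L$,
$$K\,\mathbb P(V_i>t)\le e^{-t}\Big(q_i\int e^{b_i}\mathrm d\pi_i+o(1)\Big). \tag{10}$$
Drop the index $i$. Define $\bar y$ and $\bar\theta$ using $z=z_i$ and $\bar J$ in place of $J$. For $x=c+\sqrt DZ$, put
$$\bar V=F(c,z,x)+\bar J+\bar\theta\wedge\Theta+b(Z)+\tfrac12\log(2\pi vL).$$
Changing measure on $\Omega$ by (3) gives
$$K\,\mathbb P(V>t)\le\sqrt{2\pi vL}\ \mathbb E_{Z\sim\gamma_1}\big[e^{\bar\theta\wedge\Theta+b(Z)}e^{-\bar V};\ \bar V>t\big]. \tag{11}$$

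Under $\gamma_1$, the coordinates (7) are independent. The density $f_d$ of $(\zeta,\varrho)$ converges uniformly to $f=g_1(\zeta)g_{1/2}(\varrho)$, and is at most $Ce^{-(\zeta^2+\varrho^2)/4}$. Hence the region outside the disc $\zeta^2+\varrho^2\le r^2$ contributes $o(e^{-t})$ to (11). So does the region $\bar V>r^2$. Next,
$$F=\tfrac12s(|a|+\sqrt L)+\sqrt D|a|\zeta-\sqrt{L\tau}\,\varrho-\tfrac\tau2(\zeta^2+\varrho^2).$$
If $|s|>6r$, then $|\bar V|\ge r\sqrt L$ on the disc, and (10) follows.

Suppose that $|s|\le6r$. Fix $\omega$, and rotate coordinates to $u=\sqrt D\zeta-\sqrt\tau\varrho$ and $u'=\sqrt\tau\zeta+\sqrt D\varrho$. On the disc, $\bar y$ is $C$-Lipschitz, and so
$$\bar V=\sqrt L\,(s+u)+h(u,u'),\qquad |h|\le Cr^2,\quad \operatorname{Lip}h\le Cr.$$
On each chord with $u'$ fixed, $\bar V$ therefore increases at rate $(1+o(1))\sqrt L$. Thus
$$\int e^{-\bar V}\mathbf 1_{\bar V>t}\,\mathrm du\le(1+o(1))\,e^{-t}/\sqrt L.$$

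Where $|\bar V|\le r^2$, we have $u=-s+o(1)$ and $F=O(r^2)$. The identity $|x-z|^2=|Z|^2+2F$ then gives $\bar y=\sqrt\tau\varrho+o(1)$. On this region we may therefore replace $b$ and $\bar\theta\wedge\Theta$ by the values of $b$ and $(\tau\varrho^2/2v)\wedge\Theta$ at $u=-s$, with error $o(1)$. We may also bound $f_d$ by $f|_{u=-s}+o(1)e^{-u'^2/8}$. Finally,
$$\sqrt{2\pi v}\,e^{(\tau\varrho^2/2v)\wedge\Theta}\le 1/g_v(\sqrt\tau\varrho).$$
Integrating over $u'$ and $\omega$ and using (9) proves (10).

**Step 3.** (*Resampling the noise.*) Fix $S$ and put $\alpha^2=SD/L$. Keep $X_0$, and let $W'=\sqrt{1-\alpha^2}\,W+\alpha G$ with $G$ an independent standard Gaussian. The pair $(W,W')$ is exchangeable. Primes denote evaluation at $W'$.

Write $e_i=c_i-X_0$, and view $F_i=F(c_i,X_0,X)$ as a quadratic function of $W$. Direct computation gives
$$\nabla F_i=\frac{e_i-\tau W}D,\qquad D|\nabla F_i|^2=|e_i|^2-2\tau F_i,\qquad\langle\nabla F_i,W\rangle=F_i+\frac{|e_i|^2-\tau|W|^2}{2D}.$$
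Let $n_i$ be the direction of $\nabla F_i$.

Fix $h$, and call $i$ active if $V_i\ge-h$. By (10), the number of active indices is tight. With probability tending to one, they all have $|s_i|\le6r$ and $V_i\le\log L$. They then satisfy $|e_i|^2=(1+o(1))L$ and $F_i=O(r)$. Hence
$$\alpha|\nabla F_i|=\sqrt S+o(1),\qquad \alpha^2\langle\nabla F_i,W\rangle=o_{\mathbb P}(1).$$
Since $|W'-W|^2=(1+o_{\mathbb P}(1))\alpha^2d$, we get, uniformly over active $i$,
$$F_i'-F_i=\langle\nabla F_i,W'-W\rangle-\frac{\tau}{2D}|W'-W|^2=\sqrt S\langle n_i,G\rangle-\frac S2+o_{\mathbb P}(1). \tag{12}$$
Also $|\nabla F_i'-\nabla F_i|/|\nabla F_i|=O_{\mathbb P}(d^{-1/2})$, so $|n_i'-n_i|=o_{\mathbb P}(1)$.

It remains to show that the other terms of $V_i$ barely move. The Hermite expansion gives $\mathbb E(\psi(W')-\psi(W))^2\le2\alpha^2\,\mathbb E|\nabla\psi|^2$. We have
$$\mathbb E|\nabla J|^2=\mathbb E|X_0-m(X)|^2\le C,\qquad \mathbb E|\nabla y|^2=\frac\tau d\,\mathbb E|X-m(X)|^2\le1.$$
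So $J$ and $\theta\wedge\Theta$ change by $o_{\mathbb P}(1)$. The event $E$ holds for both $W$ and $W'$ with probability tending to one, and the condition $|X_0-z_i|\le r$ is unchanged.

For $b_i$, let $W''$ be the midpoint of the Ornstein–Uhlenbeck step from $W$ to $W'$. Given $W''$, the vectors $W$ and $W'$ are independent Gaussians with the same law and covariance at most $\alpha^2I_d$. By the Gaussian Poincaré inequality, $b_i(Z_i')-b_i(Z_i)$ has conditional second moment at most $2S/L$, given $(X_0,W'')$. For any fixed $h''$, it is therefore $o_{\mathbb P}(1)$ uniformly over the set $\{i:V_i''\ge-h''\}$, whose size is tight. Now apply (12) to the half step and use $|b_i|\le1$. This shows that the set contains all active indices, with limiting probability arbitrarily close to one when $h''$ is large.

This verifies hypothesis (ii) of Lemma 4. Hypothesis (i) follows from (10).

**Step 4.** (*Expectations.*) Let $\widehat M=M+b_I(Z_I)-(\theta-\Theta)_+$. By Lemma 2, $\widehat M=V_I$ except with probability $O(L^{-1/5})$. Lemma 4 gives
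$$\liminf\mathbb P(\widehat M\le t)\ge\exp(-\beta e^{-t}).$$
For $0\le t\le\log L$, (10) gives $\mathbb P(\widehat M>t)\le Ce^{-t}+O(L^{-1/5})$. For larger $t$, (3) gives $\sum_i\mathbb Ee^{F_i+J}=1$, so $\mathbb P(\widehat M>t)\le C\sqrt Le^{-t}$.

Hence $\widehat M_+$ is uniformly integrable, and $\limsup\mathbb E\widehat M\le\gamma_E+\log\beta$. By Lemma 1, $\mathbb E(\theta-\Theta)_+$ is bounded and tends to zero uniformly as $\Theta\to\infty$. Both claims follow. ∎

## E Proof of main Theorem 1

We use the following elementary fact.

$(*)$ *Suppose that random vectors $\xi_n$ of fixed dimension converge in total variation to a nondegenerate Gaussian $\xi$. Suppose that maps $\Psi_n$ converge in $C^1$ on compact sets to a surjective linear map $\Psi$. Then $\Psi_n(\xi_n)\to\Psi(\xi)$ in total variation.*

To see this, append linear coordinates to make $\Psi$ invertible, change variables on large balls, and apply Scheffé's lemma. Standardized chi and chi-square variables converge in total variation, so they may be used as coordinates of $\xi_n$.

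**Step 1.** (*Identifying the cells.*) By Lemma 3, near-optimal codebooks have $\liminf\mathbb EM\ge\gamma_E$. Proposition 2 with $b_i=0$ then gives
$$\frac1K\sum_iq_i\to1,\qquad\mathbb EM\to\gamma_E,\qquad\mathbb E|M|=O(1).$$
Now take $b_i=\epsilon f_i$, where $f_i:\mathbb R^d\to[-1,1]$ is 1-Lipschitz and $0<\epsilon\le1$. Use $q_i\le1$ and $e^u\le1+u+u^2$ for $|u|\le1$. Along subsequences, Proposition 2 gives
$$\epsilon\,\mathbb Ef_I(Z_I)\le\frac\epsilon K\sum_i\int f_i\,\mathrm d\pi_i+\epsilon^2+o(1).$$
Since $\epsilon$ and the sequence of families $(f_i)$ are arbitrary,
$$\sup_{(f_i)}\Big|\mathbb Ef_I(Z_I)-\frac1K\sum_i\int f_i\,\mathrm d\pi_i\Big|\to0.$$

Apply Kantorovich–Rubinstein duality for the metric that equals $\min(|Z-Z'|,2)$ when the indices agree and $2$ otherwise. We obtain a coupling with a uniform index $I^*$ and a vector $Z^*\sim\pi_{I^*}$ such that
$$\mathbb P(I\ne I^*)\to0,\qquad|Z_I-Z^*|\to0\ \text{ in probability}. \tag{13}$$
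This proves the claim about the weights. Write $(\zeta,\varrho,\omega)$ for the variables defining $Z^*$, and $s,a,\hat a$ for the quantities indexed by $I^*$.

**Step 2.** (*Radii.*) Since $q_{I^*}\to1$ in probability, $|s|\le6r$ with probability tending to one. When $D>1/3$, we also get $s^2(1-\tau/2D)\to0$. In both cases $\zeta$ is tight and $\varrho=O_{\mathbb P}(r)$.

Since $M$ is tight, $|W|^2-|Z_I|^2=2F_I=O_{\mathbb P}(\log L)$. Together with (13), this gives
$$\varrho=\varrho_W+o_{\mathbb P}(1),\qquad\text{where }\varrho_W:=|W|-\sqrt d\Rightarrow\mathcal N(0,\tfrac12). \tag{14}$$
By (8), $s$ is tight.

If $D\le1/3$, then $\zeta$ is a standard Gaussian independent of $s$. Characteristic functions in (8) show that $s$ is asymptotically $\mathcal N(0,\tau/2-D)$.

If $D>1/3$, then $\varrho$ is $s\sqrt\tau/2D$ plus an independent $\mathcal N(0,\frac12)$ variable. So (14) forces $s\sqrt\tau\to0$. Combined with $s^2(1-\tau/2D)\to0$, this gives $s\to0$ in probability.

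This proves (d), since $|\mathcal Z|=1$ when $N=1$.

**Step 3.** (*Projections.*) Put
$$W^*=a+\sqrt DZ^*=(\sqrt L+\sqrt\tau\varrho)\,\hat a+\sqrt D(\sqrt d+\varrho)\,\omega.$$
By Lemma 2 and (13), $|W-W^*|=O_{\mathbb P}(r)$. Both $PW$ and $\sqrt d\,P\omega$ are tight, so $|P\hat a|=O_{\mathbb P}(r/\sqrt L)\to0$. Given $I^*$, the vector $PZ^*=\sqrt d\,P\omega+o_{\mathbb P}(1)$ is then asymptotically standard Gaussian. With (13), this proves (c).

Apply (c) to the 1-Lipschitz functions $u\mapsto\mathbb P(Pc_i+\sqrt D(u+G)\in B)$, where $B\subset\mathbb R^k$ is a Borel set and $G\sim\mathcal N(0,I_k)$. This gives $\|\Delta*\varphi_2\|_1\to0$, where $\Delta$ is the signed measure $P_\sharp(\nu-\mu_\tau)$ dilated by $D^{-1/2}$.

The Fourier transform of $\varphi_2$ has no zeros. By Wiener's Tauberian theorem, the functions $\varphi_2*h$ with $h\in L^1(\mathbb R^k)$ are therefore dense in $L^1(\mathbb R^k)$. Since
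$$\|\Delta*\varphi_\varepsilon\|_1\le2\|\varphi_\varepsilon-\varphi_2*h\|_1+\|h\|_1\|\Delta*\varphi_2\|_1,$$
part (b) follows.

**Step 4.** (*Making the error fully Gaussian.*) By data processing, it suffices to prove (1) for $\sigma=(1+\varepsilon)D$. The law $\pi_i$ differs from a Gaussian only in $(\zeta,\varrho)$. We correct these two coordinates by an operation that does not use $I$.

Take fresh independent variables $\tilde\zeta\sim\mathcal N(0,1)$, $\tilde\varrho\sim\mathcal N(0,\frac12)$ and $G\sim\gamma_1$. Define
$$\lambda=\begin{cases}1,&D\le1/3,\\ 1+(\sqrt D\tilde\zeta-\sqrt\tau\varrho_W)/\sqrt L,&D>1/3,\end{cases}\qquad \kappa=1+\varepsilon-\frac{\lambda^2(\sqrt d+\varrho_W)^2}{d}+\frac{2\tilde\varrho}{\sqrt d},$$
$$X^\dagger=X_0+\lambda W+\sqrt{D\kappa_+}\,G.$$
Note that $\kappa\to\varepsilon$ in probability. We compute the law of $X^\dagger$ in two ways.

Let $\lambda^*,\kappa^*$ be defined with $\varrho$ in place of $\varrho_W$. By (14), both $\lambda-\lambda^*$ and $\kappa-\kappa^*$ are $o_{\mathbb P}(d^{-1/2})$. Moreover,
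$$X_0+\lambda W=z_{I^*}+\lambda^*W^*+o_{\mathbb P}(\sqrt D).$$
For $D\le1/3$ this is (13). For $D>1/3$, use in addition that $(\lambda-\lambda^*)W=o_{\mathbb P}(1)$ and $(\lambda^*-1)(W-W^*)=O_{\mathbb P}(r/\sqrt L)$.

Condition on everything except $G$. Two isotropic Gaussians are $o(1)$-close in total variation if their means differ by $o(1)$ standard deviations and their variances have ratio $1+o(d^{-1/2})$. So the law of $X^\dagger$ is $o(1)$-close to that of
$$c_{I^*}+\sqrt D\,\big[\zeta^\circ\hat a+\lambda^*(\sqrt d+\varrho)\,\omega+\sqrt{\kappa^*_+}\,G\big].$$
Here $\zeta^\circ=\zeta$ if $D\le1/3$. If $D>1/3$, then $\zeta^\circ=\tilde\zeta$, where we use $s\to0$.

Given $I^*$, the bracket is invariant under rotations fixing $\hat a$. Its law is determined by its $\hat a$-component and the squared norm $\rho^2$ of the remainder. By $(*)$, uniformly for bounded $s$, this component and $(\rho^2-(1+\varepsilon)d)/\sqrt d$ converge jointly in total variation to
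$$\big(\zeta^\circ+\sqrt\varepsilon G_1,\quad 2\tilde\varrho+2\sqrt\varepsilon G_2+\sqrt2\,\varepsilon G_3\big),$$
where the $G_j$ are independent standard normals. The two limits are independent Gaussians with variances $1+\varepsilon$ and $2(1+\varepsilon)^2$. The same statistics of $\gamma_{1+\varepsilon}$ have the same limit. Since the weights are asymptotically uniform,
$$\mathrm{TV}\big(\mathrm{Law}(X^\dagger),\ \nu*\gamma_\sigma\big)\to0. \tag{15}$$

**Step 5.** (*The same law, seen from the data.*) The noise $X^\dagger-X_0$ is rotation invariant and independent of $X_0$. We have
$$\lambda^2|W|^2+D\kappa d=\big(\lambda(\sqrt L+\sqrt\tau\varrho_W)\big)^2+\sigma d+2D\sqrt d\,\tilde\varrho.$$
In both regimes, $\lambda(\sqrt L+\sqrt\tau\varrho_W)-\sqrt L$ is asymptotically $\mathcal N(0,v)$. Put $t=\tau+\sigma$. By $(*)$, the statistic $(|X^\dagger-X_0|^2-td)/\sqrt d$ is asymptotically, in total variation, a centred Gaussian of variance
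$$4\tau v+2D^2+4\varepsilon D+2\varepsilon^2D^2=4\tau(v-D)+4\tau\sigma+2\sigma^2=2t^2-2\tau\min(\tau,2D). \tag{16}$$
This is bounded below, since $t\ge1$ and $\tau\min(\tau,2D)\le4/9$.

By $(*)$ again, the same statistic under $\eta*\gamma_\sigma$ is asymptotically Gaussian in total variation, with variance given by the middle expression in (16). A rotation-invariant law is determined by the law of its norm. So $\mathrm{Law}(X^\dagger-X_0)$ is $o(1)$-close to $\eta*\gamma_\sigma$. Together with (15), this proves (1).

**Step 6.** (*Distance to the diffusion marginal.*) For every bounded $\sigma\ge(1+\varepsilon)D$, the radial statistic has asymptotic variance $2t^2-2\tau\min(\tau,2D)$ under $\eta*\gamma_\sigma$, and $2t^2$ under $\gamma_t$. Data processing and (1) give the upper bound in (2). The convergence in total variation also shows that the two noise laws are mutually contiguous.

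For the lower bound, note that $\mu$ is $(A',N)$-regular at time $t$, with $A'$ bounded. Let $p_t$ be the density of $\mu_t$. Lemma 1, applied at time $t$, shows that $x=X_0+\text{noise}$ satisfies
$$|x-X_0|^2=-2t\log\big(N(2\pi t)^{d/2}p_t(x)\big)+O_{\mathbb P}(1)$$
under Gaussian noise. By contiguity, the same holds under the other noise law. The radial statistic is thus a function of $x$ up to $o_{\mathbb P}(1)$ under both laws. Testing whether it lies in a suitable symmetric interval attains the right side of (2). ∎

## F Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Take $T=1$, and translate so that $\mathcal Z=\{0\}$. For any codebook, define
$$\Lambda(x)=\max_i\log\frac{\varphi_\sigma(x-c_i)}{K\varphi_t(x)}.$$
Markov's inequality gives $\gamma_t(\Lambda>h)\le e^{-h}$. For $t$ bounded below, $\mu_t$ is contiguous to $\gamma_t$, because $\mu$ has bounded support.

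(i) By data processing we may take $\sigma=(1-\varepsilon)D$. Let $t=\tau+\sigma$. The radial computation in Appendix E shows that $\mu*\eta*\gamma_\sigma$ is contiguous to $\mu_t$. So $\Lambda_+$ is tight under this law.

On the other hand, let $x=c_I+\sqrt\sigma G$. Theorem 1(c,d) gives $|c_I|^2=L+O_{\mathbb P}(\sqrt L)$, and $tD/\sigma\ge1+\varepsilon\tau$. Hence
$$\Lambda(x)\ge\frac d2\log\frac{tD}{\sigma}+\frac{|c_I|^2-\tau|G|^2+2\sqrt\sigma\langle c_I,G\rangle}{2t}\ge\frac{\varepsilon L}{4}-O_{\mathbb P}(\sqrt L)\to\infty.$$

(ii) Take $t=1+\sigma$. The same expansion gives $\Lambda\ge\frac d2\log(t/\sigma)-\log K-O_{\mathbb P}(\sqrt d)\to\infty$ under $\hat\nu*\gamma_\sigma$, while $\Lambda_+$ is tight under $\mu_t$. ∎

*Proof of Corollary 1.* Let $|f|\le1$ and $e_z(x)=\exp\big((\langle x,z\rangle-|z|^2/2)/T\big)$. Then
$$h(x):=\int f\,\mathrm dQ_T(x,\cdot)=\frac{\int f(z)e_z(x)\,\mu(\mathrm dz)}{\int e_z(x)\,\mu(\mathrm dz)}.$$
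Define $h_k$ by replacing $\mu$ with the empirical measure of $k$ independent samples. The function $h_k$ is bounded by $1$, is $(R/T)$-Lipschitz, and depends only on a projection of rank $k$. Theorem 1(b) holds for arbitrary sequences of projections and arbitrarily small $\varepsilon$. So for fixed $k$ we have $\int h_k\,\mathrm d(\nu-\mu_{T-D})\to0$, uniformly in $f$ and in the samples.

Bounding the variances of the numerator and denominator gives
$$\mathbb E|h_k(x)-h(x)|\le\frac2{\sqrt k}\,\frac{(\int e_z^2\,\mathrm d\mu)^{1/2}}{\int e_z\,\mathrm d\mu}\le\frac1{\sqrt k}\int\big(e_z(x)^2+e_z(x)^{-2}\big)\,\mu(\mathrm dz).$$
The right side is convex in $x$, and its $\mu_T$-integral is at most $2e^{5R^2/T}/\sqrt k$. Optimal quantizers satisfy $c_I=\mathbb E[X_T\mid I]$, so Jensen's inequality gives the same bound for its $\nu$-integral. The bound also holds for $\mu_{T-D}$, again by Jensen's inequality. Letting $k\to\infty$ proves the first claim.

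For the segment, $Q_T(x,\cdot)$ depends only on $x_1$. If $D\to0$, the first-coordinate marginals of $\mu_{T-D}$ and $\mu_T$ merge in total variation. Hence $\mathrm{TV}(\nu Q_T,\mu)\to0$.

Conversely, let $h(x)=\mathbb E[|X_0|^2\mid X_T=x]$. The posterior density of $|X_0|$ on $[0,R]$ is proportional to $\cosh(x_1u/T)e^{-u^2/2T}$. By monotonicity of the likelihood ratio, $h$ is strictly increasing in $|x_1|$.

Let $\bar p_t$ be the first-coordinate density of $\mu_t$. For $a,t>0$, the heat equation gives $\partial_t\mu_t(|x_1|\le a)=\bar p_t'(a)<0$. So $H(t)=\int h\,\mathrm d\mu_t$ is continuous and strictly increasing on $[0,T]$, and it does not depend on $d$. The second moment of $\nu Q_T$ is $H(T-D)+o(1)$, while that of $\mu$ is $H(T)$. Consistency therefore forces $D\to0$, which is equivalent to $(\log K)/d\to\infty$. ∎
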